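# Integer Variables versus Proximity for Scheduling on Uniform Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mixed-integer relaxations for makespan minimization on uniform processors, Q||C_max, with accuracy 1+ε. Jansen and Robenek replaced the integer variables of an earlier approximation scheme by a bound on the distance from an LP solution to an integral one. They conjectured that this distance is poly(1/ε). We determine, up to a constant factor, how many integer variables a relaxation needs to reach such a distance.

Let D = (1/ε) log(1/ε). Our relaxations are convex sets of any size in which the job multiplicities are coordinates. They may depend arbitrarily on the processors and the job sizes. We prove that Θ(D) integer variables are necessary and sufficient for integrality gap 1+ε.

For rounded instances whose job sizes and capacities lie within a factor poly(1/ε), the same number is a threshold for the worst-case distance to the closest (1+ε)-approximate schedule. This distance is 2^{O(D)} for a linear program. It is still at least 2^{c₀D} with c₀D integer variables, for a constant c₀ > 0, and it drops to poly(1/ε) with O(D) of them. Unless P = NP, no algorithm that is polynomial in 1/ε and in the high-multiplicity encoding guarantees distance 2^{c₀D}. For identical processors the lower bounds hold with 1/ε in place of D.

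## 1 Introduction

In the problem Q||C_max, jobs of given sizes are assigned to processors of given speeds so that the last processor finishes as early as possible. For a target makespan T, a processor of speed s is a bin of capacity Ts. An approximation scheme must either pack the jobs into the bins enlarged by a factor 1+ε or establish that they do not fit into the original bins. It is an efficient scheme (EPTAS) if its running time is f(1/ε) times a polynomial in the input length.

Two ways of making this decision concern us here. One solves a mixed-integer linear program (MILP) with few integer variables. The other solves an LP, keeps most of its solution, and recomputes the rest. The first pays for the number of integer variables, and the second for the distance between the LP solution and a schedule. We ask whether a combination can make both costs small.

**Known Results.** Hochbaum and Shmoys [12] gave a PTAS for Q||C_max, and Jansen [13] obtained an EPTAS from a MILP. Jansen and Robenek [16] matched its running time with the second approach. Their parameter is the *max-gap*, the largest ℓ∞-distance from a solution of the configuration LP to the nearest integral solution. They bounded it by 2^{O((1/ε) log²(1/ε))} and conjectured a bound poly(1/ε).

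Faster schemes followed from sparse solutions [15, 2]. Recently Jansen [14] reached 2^{O((1/ε) log(1/ε))} + O(n) and asked whether the exponent can be O(1/ε). The conditional lower bound of Chen, Jansen and Zhang [6] excludes only exponents (1/ε)^{1−Ω(1)}.

Berndt, Jansen and Lassota [4] proved exponential proximity lower bounds for the configuration ILP with a specially chosen objective. Deppert, Fischer, Mathwieser and Verschae [8] showed that one additional job can force a (1+ε)-approximate schedule to change on 2^{Ω(1/ε)} identical machines. This is the closest earlier lower bound. It does not concern mixed-integer relaxations, and its exponent is linear in 1/ε.

Lower bounds on the number of integer variables are known for other problems, both with a restriction on the size of the formulation [5] and without one [18]. We know of none in the literature for approximate makespan scheduling.

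**Our Results.** Let 0 < ε ≤ 1/2 and D = (1/ε) log(1/ε), with logarithms to base 2.

A *frame* consists of job sizes p_1,…,p_d, capacities c_1 > … > c_τ, numbers m_ℓ ≥ 1 of machines of capacity c_ℓ, and a total number ν of jobs. An *instance* of the frame is a vector n ∈ ℤ^d_{≥0} of job multiplicities with sum ν. It is *feasible* if it has a schedule within the capacities. An *ε-schedule* may exceed them by a factor 1+ε.

A *configuration* is a capacity c_ℓ together with a multiset of job sizes of sum at most (1+ε)c_ℓ. We identify an ε-schedule with the vector y that counts the machines of each configuration.

A *formulation with t integer variables* is a convex set Q of triples (n,x,z), where x is indexed by the configurations and z ∈ ℝ^t. If (n,x,z) ∈ Q for some z ∈ ℤ^t, then x is a *solution* for n, and Q *covers* n. We call Q *complete* if it covers every feasible instance. We call it *sound* if every instance it covers has an ε-schedule. Together, the two properties say that the integrality gap is at most 1+ε. In analogy with the max-gap we set

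gap(Q) = sup { min { ‖x−y‖∞ : y an ε-schedule of n } : n feasible, x a solution for n }.

Auxiliary continuous variables can be projected out, and rounding to a fixed grid acts linearly on n. So the definition includes MILPs of any size with the rounded job counts on the right-hand side. A complete formulation may also discard schedules, for example by symmetry breaking.

Fix an integer γ ≥ 1. A frame is *narrow* if d, τ ≤ γD and all its sizes and capacities lie within a factor ε^{−γ} of each other. This is the setting of the matrix Ã_δ in [16, Case 1]. Our upper bounds may depend on γ.

For a constant c₀ > 0 and all sufficiently small ε we prove the following. All lower bounds hold already on narrow frames with γ = 1.

1. A complete and sound formulation needs more than c₀D integer variables in the worst case. For every frame, O(D) suffice (Theorems 2.4 and 3.4).
2. A complete formulation with at most c₀D integer variables has gap above 2^{c₀D} in the worst case (Theorem 2.5). On narrow frames an LP has gap 2^{O(D)}, and a MILP with O(D) integer variables has gap poly(1/ε) (Theorem 3.7).
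3. Unless P = NP, no algorithm that is polynomial in 1/ε and in the high-multiplicity encoding always finds a point within distance 2^{c₀D} of an ε-schedule of a feasible instance (Theorem 2.7). On narrow frames, distance 2^{O(D)} is attainable (Theorem 3.7).

Thus, on narrow frames, integer variables improve the exponent of the gap by at most a constant factor until there are Θ(D) of them. At that point they decide the instance by themselves. The lower bound in item 2 also holds for relaxations built for a single instance, provided they contain all its schedules (Theorem 2.6).

Item 1 extends to schemes that try M sound formulations, chosen for the frame, with t integer variables each. They need M·2^t > 2^{c₀D}, which matches the exponent in [14]. This limits a method and is not a running-time bound for arbitrary algorithms. For identical processors our lower bounds have 1/ε in place of D, so a logarithmic factor remains open there.

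**Methods.** We simulate an integer system with Ω(D) stages of constant size by a scheduling instance, so that every ε-schedule yields an exact solution. A constant range of job sizes accommodates Ω(1/ε) stages. The main step is to join Ω(log(1/ε)) such ranges while keeping the small jobs of later stages off the machines of earlier ones.

The lower bounds then use two groups of stages. The first creates 2^{Ω(D)} alternatives, too many for the parities of the integer variables to distinguish. The second multiplies the resulting error by 2^{Ω(D)}. Since the two lengths add, both effects occur in one instance.

For the upper bounds we start from the merge system of [14], which has columns of constant ℓ₁-norm. We show that its integer solutions can be taken from only 2^{O(D)} supports, each of size O(D). Then O(D) binary variables select a support, and O(D) general integer variables give the multiplicities.

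**Organization of the paper.** Section 2 describes the simulation and derives the lower bounds. Section 3 constructs the formulations and the algorithm that match them.

## 2 Lower Bounds for Uniform Processors

We do not optimize constants. Let Γ = 16^{36} and c₀ = Γ^{−5}, and assume ε ≤ Γ^{−5}. Put

H = ⌊1/(Γ⁴ε)⌋, J = ⌊log(1/ε)/144⌋, r = ⌊HJ/2⌋.

Then r ≥ D/(1728Γ⁴) > c₀D and 3^r/2 > 2^r.

**Staged systems.** A *staged system* of length L has the form Aξ = b, 0 ≤ ξ ≤ u, with the following properties.

- The bounds u_v are positive integers.
- The matrix A has entries in {−3,…,3} and no zero column.
- Variables and equations are divided into stages 0,…,L−1, each with at most three variables and three equations.
- A variable of stage i occurs only in equations of stages i and i+1.

An integral b is *admissible* if each b_ρ lies between the minimum and the maximum of (Aξ)_ρ over the box 0 ≤ ξ ≤ u.

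Let L ≤ HJ. For the construction we split every equation into two inequalities and write the result as Aξ ≥ b. Let A⁺ and A⁻ be the positive and negative parts of A, so that A = A⁺ − A⁻.

**Job sizes.** Every variable and every inequality gets a *class* of jobs. We number the classes of a stage by j ∈ {0,…,8}. The class κ with number j in stage i has the *layer*

λ(κ) = 18⌊i/H⌋ + 9(i mod 2) + j.

Put σ_κ = 16^{−λ(κ)}. The class has *light* jobs of size a_κ and *heavy* jobs of size a_κ + w_κ, where

a_κ = σ_κ(1 + (i mod H)Γ³ε),

w_κ = Γ²εσ_κ for a variable, and w_κ = Γεσ_κ for an inequality.

Both sizes lie in [σ_κ, (1+1/Γ)σ_κ], and every size is at least 16^{−18J} ≥ √ε. Any two sizes differ by a factor greater than 1+ε, so rounding with accuracy ε keeps them apart. The classes of stages i and i+1 occupy distinct layers between 18⌊i/H⌋ and 18⌊i/H⌋+35.

**Machines.** For every variable v there are u_v machines of type v⁺ and u_v machines of type v⁻. They belong to the stage of v. Each of them has one *slot* of class v. In addition, for every inequality ρ, type v⁺ has A⁺_{ρv} slots of class ρ and type v⁻ has A⁻_{ρv} such slots.

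Let s_μ(κ) be the number of slots of class κ on machine μ. A machine μ of the variable v has capacity

c_μ = base(μ) + w_v, where base(μ) = Σ_κ s_μ(κ)a_κ.

Slots only serve to define the instance. A schedule may place any job on any machine.

**Multiplicities.** Every class has as many jobs as it has slots in total. In the class of a variable v, exactly u_v jobs are heavy. In the class of an inequality ρ, the number of heavy jobs is

h_ρ = b_ρ + Σ_v A⁻_{ρv}u_v.

For admissible b this lies between 0 and the number Σ_v |A_{ρv}|u_v of jobs in the class. We obtain an instance n(b) that is an affine function of b.

The frame does not depend on b. It has at most 18L job sizes and 6L capacities, all in [√ε, 4]. So it is narrow with γ = 1.

**Lemma 2.1.** *Let μ be a machine of the variable v, and let κ be a class with a slot on μ. Then*

(a) *εc_μ < w_κ,*

(b) *Σ_ρ s_μ(ρ)w_ρ < w_v, where ρ runs over the inequalities,*

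(c) *(1+ε)c_μ − base(μ) < min{Γ³εσ_κ, √ε}.*

*Proof.* Every class κ′ with a slot on μ satisfies σ_{κ′} ≤ (Γ/16)σ_κ, and μ has at most three slots per layer. Hence

Σ_{κ′} s_μ(κ′)σ_{κ′} ≤ 3·(16/15)·(Γ/16)σ_κ = Γσ_κ/5.

This gives c_μ ≤ (1+1/Γ)Γσ_κ/5 < Γσ_κ, and so (a). Taking κ = v in the displayed bound and multiplying by Γε gives (b).

The left side of (c) is w_v + εc_μ, which by (a) is less than 2w_v = 2Γ²εσ_v. This is at most Γ³εσ_κ/8, and also at most 2Γ²ε ≤ √ε. ∎

The next lemma shows that approximate schedules respect the slots. Its last step, where a machine is forced to take the smallest remaining jobs, parallels the use of offsets in [8]. Here that step must alternate with a count over layers, because the offsets of early stages are larger than whole jobs of late stages.

**Lemma 2.2.** *In every ε-schedule of n(b), each machine μ receives exactly s_μ(κ) jobs of each class κ.*

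*Proof.* We use induction on the stage. Suppose the claim holds for the machines of all stages before i, and remove these machines with their jobs. In every class, the remaining jobs are as many as the remaining slots. They all belong to stages i or later, so their layers are at least λ₀ = 18⌊i/H⌋.

We first show, by a second induction on λ = λ₀,…,λ₀+35, that every remaining machine has as many jobs as slots in layer λ. Let μ be a remaining machine, with k_{λ′} ≤ 3 slots in layer λ′. Then

(1+ε)c_μ ≤ (1+2/Γ) Σ_{λ′≥λ₀} k_{λ′}16^{−λ′}.

The sum is at most (16/5)·16^{−λ₀} ≤ (Γ/5)·16^{−λ}. Its terms with λ′ > λ contribute at most 16^{−λ}/5. Therefore

(1+ε)c_μ ≤ Σ_{λ′≤λ} k_{λ′}16^{−λ′} + (3/5)·16^{−λ}.

By induction, μ holds k_{λ′} jobs of every layer λ′ < λ, each of size at least 16^{−λ′}. So it holds at most k_λ jobs of layer λ. This is true for every remaining machine, and the layer has as many jobs as slots. Hence equality holds everywhere.

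Now let μ be a machine of stage i. All its slots lie in the layers just treated. Let κ be a class with a slot on μ, so that κ belongs to stage i or i+1. The stages of two classes in one layer have the same parity and the same quotient on division by H. Hence every other class with remaining jobs in the layer of κ belongs to a later stage, and its jobs have size at least a_κ + Γ³εσ_κ.

It follows that the jobs of μ in the layers of its slots have total size at least base(μ). By Lemma 2.1(c), none of them can be of a wrong class, and no further job fits. ∎

Each machine now holds either its heavy variable job or heavy inequality jobs. Choices of this kind are familiar from hardness proofs for unrelated machines [17, 9]. Let C_v be the configuration of a machine of type v⁻ with a heavy job of class v and light jobs in all other slots.

**Theorem 2.3.** *Consider a staged system of length at most HJ with an admissible right-hand side b.*

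(a) *If ξ is an integer solution, then n(b) has a schedule y within the capacities with y(C_v) = ξ_v for all v.*

(b) *If y is an ε-schedule of n(b), then ξ_v = y(C_v) is an integer solution.*

*Proof.* (a) Put heavy jobs of class v on ξ_v machines of type v⁻ and on u_v − ξ_v machines of type v⁺. Call all other machines *free*. The number of slots of an inequality class ρ on free machines is

Σ_v (A⁺_{ρv}ξ_v + A⁻_{ρv}(u_v − ξ_v)) = h_ρ + (Aξ − b)_ρ. (1)

This is at least h_ρ, so these slots can take all heavy jobs of class ρ. Fill every other slot with a light job. A machine that is not free has load exactly c_μ. A free machine has a smaller load by Lemma 2.1(b). The types v⁺ and v⁻ have different slots, because column v is nonzero. So exactly ξ_v machines have configuration C_v.

(b) By Lemma 2.2 the jobs occupy the slots. By Lemma 2.1(a), a machine with a heavy variable job has no other heavy job. Hence y(C_v) is the number of machines of type v⁻ with a heavy job of class v, and it lies in [0,u_v]. The other u_v − ξ_v heavy jobs of this class are on machines of type v⁺. All heavy jobs of an inequality class ρ are on free machines, so (1) gives (Aξ − b)_ρ ≥ 0. ∎

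### 2.1 Bound for the number of integer variables

We use the midpoint argument of Lubin, Zadik and Vielma [18, Lemma 2]. Among more than 2^t points of Q with integral z, two have the same z modulo 2. Their midpoint lies in Q and again has integral z.

**Theorem 2.4.** *For every ε ≤ Γ^{−5} there is a narrow frame with 2^r feasible instances of which a sound formulation with t integer variables covers at most 2^t. In particular, a complete and sound formulation has t ≥ r > c₀D. If M sound formulations with t integer variables each cover all feasible instances, then M·2^t ≥ 2^r.*

*Proof.* For 0 ≤ i < r, let stage i consist of the equation 2q_i = β_i with 0 ≤ q_i ≤ 1. Every β ∈ {0,1,2}^r is admissible. The 2^r instances n(β) with β ∈ {0,2}^r are feasible by Theorem 2.3(a).

If Q covers more than 2^t of them, it covers the midpoint of two. This midpoint is n(β″) for a vector β″ with an entry 1. By Theorem 2.3(b) it has no ε-schedule, so Q is not sound. ∎

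### 2.2 Bounds for the gap

The approach of [16] does not need a sound relaxation, since its dynamic program makes the final decision. It only needs solutions that are close to a schedule when one exists. The next theorem shows that this weaker requirement costs as many integer variables, up to a constant factor.

**Theorem 2.5.** *For every ε ≤ Γ^{−5} there is a narrow frame on which every complete formulation Q with fewer than r integer variables has gap(Q) ≥ 3^r/2 > 2^{c₀D}.*

*Proof.* Consider the following system of length 2r, in which g_{−1} stands for 0:

2q_i + e_i = β_i and g_i = 3g_{i−1} + e_i for 0 ≤ i < r,

g_i = 3g_{i−1} for r ≤ i < 2r. (2)

The upper bounds are 1 for q_i and e_i, and 3^{i+1} for g_i. For every β ∈ {0,1,2}^r there is exactly one integer solution. It has e_i = β_i mod 2 and

g_{2r−1} = 3^r·val(e), where val(e) = Σ_{i<r} 3^{r−1−i}e_i.

So all these instances are feasible. Let C* be the configuration of the variable g_{2r−1}. By Theorem 2.3(b), every ε-schedule has y(C*) = 0 if β ∈ {0,2}^r, and y(C*) ≥ 3^r otherwise.

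For every β ∈ {0,2}^r choose a point of Q with this instance and integral z. Two of these points, with solutions x and x′, have the same z modulo 2. Then x″ = (x+x′)/2 is a solution for a feasible instance with β″ ∉ {0,2}^r.

If x(C*) or x′(C*) is at least 3^r/2, that solution has distance at least 3^r/2 from all ε-schedules of its instance. Otherwise x″(C*) < 3^r/2, and the same holds for x″. ∎

In each case the distance is certified by one linear inequality in x(C*). If Q is a polytope, this inequality also holds at a vertex of the slice with n and z fixed. Restricting attention to basic solutions therefore does not help.

We can also drop convexity in n, if the relaxation keeps all schedules.

**Theorem 2.6.** *For every ε ≤ Γ^{−5} there is a feasible instance of a narrow frame with the following property. Let P be a convex set of pairs (x,z) with z ∈ ℝ^t and t < r. Suppose every schedule within the capacities is the x-part of a point of P with integral z. Then P has a point with integral z whose x-part has distance at least 3^r/2 from every ε-schedule.*

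*Proof.* Delete from (2) the variables q_i and the equations containing them. Now there is one integer solution for every e ∈ {0,1}^r. By Theorem 2.3(a) and the midpoint argument, P has a point with integral z and

x(C*) = 3^r(val(e) + val(e′))/2

for some e ≠ e′. Every ε-schedule has y(C*) = 3^r·val(e″) for some e″ ∈ {0,1}^r. The ternary expansion of val(e) + val(e′) contains a digit 1, and that of 2·val(e″) does not. These integers therefore differ, and |x(C*) − y(C*)| ≥ 3^r/2. ∎

### 2.3 Bound for polynomial-time algorithms

The gap refers to the worst solution of a formulation. One might hope to select a better one by an objective function, or to proceed without convexity.

A *locating algorithm with radius C(ε)* receives the integer 1/ε in unary, and a narrow frame and an instance with all numbers in binary. It lists the nonzero entries of a rational vector x. If the instance is feasible, some ε-schedule y must satisfy ‖x−y‖∞ ≤ C(ε). For example, an algorithm has this radius if it fixes all but C(ε) machines in a way that extends to an ε-schedule. Binary encoding is the natural choice here, since the LP step of [16] depends only polylogarithmically on the number of jobs.

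The next proof magnifies one bit of an NP witness, in the spirit of hardness results for approximate witnesses [11].

**Theorem 2.7.** *If a polynomial-time locating algorithm has radius at most 2^{c₀D} for all sufficiently small ε, then P = NP.*

*Proof.* Take a Subset Sum instance with positive integers α_1,…,α_k and target W. We may assume 0 ≤ W ≤ Σ_j α_j. Write α_j with B ≥ 2 bits α_{j,1},…,α_{j,B}, the most significant first.

We use one stage for every pair (j,i), in lexicographic order. Each has variables e, g, h. Primes denote the variables of the preceding stage and stand for 0 in the first stage. The equations are

g = α_{j,1}e and h = h′ + g′ for i = 1,

e = e′, g = 2g′ + α_{j,i}e and h = h′ for i > 1.

The upper bounds are 1 for e, and Σ_j α_j for g and h. Thus e has a common value e_j in all stages (j,·). In stage (j,B) we have g = α_j e_j and h = Σ_{j′<j} α_{j′}e_{j′}.

One more stage has a variable q and the equations h′ + g′ = W and q = e′. It is followed by r stages with the equation q = 3q′. All variables q have upper bound 3^r.

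The integer solutions correspond to the solutions of the Subset Sum instance, and the last variable equals 3^r e_k. The right-hand side is admissible. Choose an integer 1/ε = O(kB), large enough for the algorithm, with r ≥ kB+1. The length of the system is then at most 2r ≤ HJ, and the scheduling instance can be written down in polynomial time.

Run the locating algorithm, and let C* be the configuration of the last variable. Set e_k = 0 if x(C*) < 3^r/2, and e_k = 1 otherwise. If the Subset Sum instance is solvable, then by Theorem 2.3 this value extends to a solution, because the radius is less than 3^r/2.

Delete α_k, subtract α_k e_k from W, and repeat. Reject if the target leaves its allowed range or if a call gives no output within its time bound. After all numbers are deleted, accept if and only if the target is 0. This decides Subset Sum in polynomial time. ∎

### 2.4 Identical processors

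**Corollary 2.8.** *Theorems 2.4–2.7 hold for frames with a single capacity and all sufficiently small ε, with some r = Ω(1/ε), with 1/ε in place of D, and with a smaller constant c₀.*

*Proof.* Use systems of length at most H, so that all capacities c_μ lie in [16^{−17}, 4]. Replace each machine μ by a machine of capacity 10 and an additional job of size 10 − c_μ ≥ 6.

Let ε′ = ε/Γ. In an ε′-schedule every machine holds exactly one additional job. The room beside the job of size 10 − c_μ is at most c_μ + 10ε′ ≤ (1+ε)c_μ. So Theorem 2.3 carries over with accuracy ε′, after adding the corresponding job to C_v. The proofs above then apply with r = ⌊H/2⌋ = Ω(1/ε′). ∎

## 3 Upper Bounds for Uniform Processors

Consider an arbitrary frame, scaled so that c_1 = 1. Sizes p_j > 1 do not occur in feasible instances. We require n_j = 0 for them and ignore them from now on.

**Rounding.** Let K be the least power of two with K ≥ 64/ε. The *grid* consists of the numbers 2^e(1 + j/K) with e ∈ ℤ and 0 ≤ j < K. Let ⟨a⟩ be the least grid point that is at least a, so that ⟨a⟩ ≤ (1+1/K)a. Put

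c̄_ℓ = ⟨(1+15/K)c_ℓ⟩ ≤ (1+ε/2)c_ℓ.

Let G be the set of grid points between the smallest job size or capacity and 2.

**LP-formulation.** We use a variant of the merge system of Jansen [14], which builds on [3]. An *item* stands for a group of jobs. Its size lies in G and bounds their total size. There are five kinds of *operations*:

- enter_j turns a job of size p_j into an item of size ⟨p_j⟩;
- raise_a turns an item of size a into an item of the next grid size;
- merge_{a,a′}, for a/K ≤ a′ ≤ a, turns items of sizes a and a′ into one of size ⟨a+a′⟩;
- load_ℓ consumes an item of size c̄_ℓ and a machine of capacity c_ℓ;
- idle_ℓ consumes only such a machine.

Let N be the number of operations. For a vector f ≥ 0 indexed by them we require

f(enter_j) = n_j for all j,

f(load_ℓ) + f(idle_ℓ) = m_ℓ for all ℓ,

production of items of size a = consumption of items of size a for all a ∈ G. (S)

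Every column of (S) has ℓ₁-norm at most 3.

A *tree for ℓ* is either the single operation idle_ℓ or a rooted tree of operations with root load_ℓ in which the children of a node produce the items it consumes. The jobs at its leaves have total size at most c̄_ℓ, so they define a configuration. There are finitely many trees, since sizes increase towards the root. Weights η_T ≥ 0 on the trees determine, linearly, an operation vector f(η) and a configuration vector x(η).

The first lemma is [14, Lemma 3.3], adapted to our restriction on merges.

**Lemma 3.1.** *Every multiset of jobs of total size at most c_ℓ is the job set of a tree for ℓ.*

*Proof.* For the empty multiset take idle_ℓ. Otherwise enter all jobs. If an interval [2^e, 2^{e+1}) contains three items, two of them have grid indices of equal parity. Their sum is a grid point, so we merge them without error. Repeating this leaves items a_1 ≤ … ≤ a_h with at most two per interval. Their partial sums satisfy S_i ≤ 6a_i and S_h ≤ (1+1/K)c_ℓ.

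We claim that the first i items can be combined into one of size at most (1+13/K)S_i. This is clear for i = 1. For i > 1, raise the item obtained so far to a_i/K if it is smaller. Its size then lies between a_i/K and 12a_i, so it may be merged with a_i. The two sizes sum to at most

(1+13/K)S_{i−1} + (1+1/K)a_i ≤ 2S_i ≤ 12a_i.

Rounding adds at most 12a_i/K, which proves the claim. The final item has size at most (1+13/K)(1+1/K)c_ℓ ≤ c̄_ℓ. We raise it to c̄_ℓ and load it. ∎

**Lemma 3.2.** *Every solution f of (S) equals f(η) for weights η with at most N nonzero entries. Every integral solution equals f(η) for integral weights, and these describe an ε-schedule.*

*Proof.* Let f ≥ 0 be nonzero with production equal to consumption. Some load or idle operation is positive, because the largest size produced, if any, can only be consumed by a load. Starting from this operation, build a tree downwards by choosing a positive producer for every item needed. Subtract the largest multiple of the tree that keeps f nonnegative. Production still equals consumption, and the support has shrunk. After at most N steps we reach 0.

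If f is integral, take the corresponding number of copies of each operation and match outputs to inputs of equal size. This gives one tree per machine, and every job is in exactly one tree. ∎

Let Q_LP be the set of pairs (n, x(η)) with η ≥ 0 such that f(η) solves (S). By Lemma 3.1 it is a complete formulation without integer variables.

### 3.1 Bound for the number of integer variables

The next lemma combines the counting argument of Eisenbrand and Shmonin [10] with minimal solutions under a term order, as used for toric ideals [19]. Its point is the number of supports. Naming the columns of a support one by one would cost another factor log(1/ε).

**Lemma 3.3.** *Let B be an integer matrix with R ≥ 1 rows whose columns have ℓ₁-norm at most 3. There is a family 𝒮 of at most 2^{7R} sets of columns, each of size at most 7R, such that every nonnegative integer combination of columns of B is a nonnegative integer combination of the columns in some S ∈ 𝒮.*

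*Proof.* Order the nonnegative integer vectors by ℓ₁-norm, breaking ties lexicographically. Call f *minimal* if it is the first vector with image Bf. The order is invariant under translation. Hence, if f is minimal and 0 ≤ f′ ≤ f, then f′ is minimal too. Let 𝒮 consist of the supports of minimal vectors.

Let S ∈ 𝒮 have s elements. The indicator vectors of its 2^s subsets are minimal, so their images are distinct. These images have ℓ₁-norm at most 3s. The number of such vectors in ℤ^R is at most

2^R·binom(3s+R, R) ≤ (2e(3s/R+1))^R,

where e is Euler's number. Since 2^α > 2e(3α+1) for α ≥ 7, we get s < 7R.

Finally, S is determined by the image of its indicator vector, because that vector is minimal. The image has ℓ₁-norm at most 21R. Thus |𝒮| ≤ (44e)^R ≤ 2^{7R}. ∎

**The MILP.** Let θ = K^{−γ−4}. A raise or merge operation is *high* if its output is at least θ, and *low* otherwise. High operations involve only sizes in [θ/(2K), 2]. So their columns have nonzero entries in only R = O(K log K) = O(D) rows. Apply Lemma 3.3 to these rows and columns.

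Give the sets S ∈ 𝒮 distinct codes z_S ∈ {0,1}^{7R}. Let E_S be the linear map that writes the first |S| coordinates of a vector in ℝ^{7R} to the positions in S, and zero elsewhere. Following the disjunctive formulations of [1, 20], we add to Q_LP continuous variables π_S and g^S ∈ ℝ^{7R} with the constraints

π_S ≥ 0, Σ_S π_S = 1, 0 ≤ g^S ≤ Uπ_S·**1**,

z = Σ_S π_S z_S, z′ = Σ_S g^S, f(η)_high = Σ_S E_S g^S.

Here U is a sufficiently large number depending on the frame. The integer variables are the 14R coordinates of z and z′. Call the resulting formulation Q_MILP. It has exponentially many continuous variables, and we claim no running time for it.

If z is integral, it is a vertex of the cube, so π_S = 1 for a single S. Then g^S = z′. Hence all high operations have integral values whenever z and z′ are integral.

**Theorem 3.4.** *For every frame, Q_MILP is a complete and sound formulation with O(D) integer variables.*

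*Proof.* For a feasible instance, Lemma 3.1 gives an integral solution of (S). Replace its high part by one that has the same image and is supported on a set in 𝒮. The result still solves (S), and Lemma 3.2 provides η. The frame has finitely many instances, so one U works for all of them. This proves completeness.

For soundness, let f solve (S) for an instance n, with integral values on the high operations. Create ⌊f(o)⌋ regular copies of each enter, raise and merge operation o. Create in addition one *spare* copy of each low operation.

Fix a size a. The number of outputs of size a from regular copies is at most the production in f, which equals the consumption in f. This is at most the number of inputs of size a of all copies plus the number of machines with c̄_ℓ = a. So we can send these outputs to distinct inputs or machines. Inputs that receive nothing stay empty. We send the outputs of all spare copies to one machine of capacity c_1 = 1.

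Every job now reaches a machine. Apart from the spare outputs, the loads are at most c̄_ℓ ≤ (1+ε/2)c_ℓ.

It remains to bound the spare outputs. A merge with output size a has its larger input in [a/2, a). That leaves K choices for this input and at most K log K + 1 for the other. Including the raise, at most K³ low operations have output a. The grid points below θ sum to at most 2Kθ. So the spare outputs have total size at most 2K⁴θ ≤ 2/K ≤ ε/2, and we have an ε-schedule. ∎

The device of moving the rounding surplus of slow machines to a fastest one goes back to [13, 16].

### 3.2 Bounds for the gap and the running time

From now on the frame is narrow. Then (S) has d + τ + |G| = O(D) rows and N = poly(1/ε) columns, and every tree has poly(1/ε) nodes. We use the following form of the proximity theorem of Cook, Gerards, Schrijver and Tardos.

**Theorem 3.5** ([7]). *Let B be an integer matrix with N columns whose subdeterminants have absolute value at most Δ, where Δ ≥ 1. If Bf = b, f ≥ 0 has an integral solution, then every solution lies within ℓ∞-distance NΔ of an integral one.*

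The next lemma transfers proximity from operations to configurations. Its deletion step is the instance reduction of [16], applied per operation.

**Lemma 3.6.** *Let η ≥ 0 and let f(η) solve (S) for an instance n. Suppose an integral solution f° satisfies ‖f(η) − f°‖∞ ≤ C for an integer C ≥ 1. Then n has an ε-schedule y with ‖x(η) − y‖∞ ≤ N(C+2) + 1.*

*Proof.* Suppose φ > 2N weights are fractional. We change only these weights, keeping f(η) and all integral entries of x(η) fixed. An integral entry that involves a fractional weight involves at least two. So we impose at most N + φ/2 < φ linear equations, and a nonzero direction exists. Move along it until another weight or another entry of x(η) becomes integral. By repeating this we reach at most 2N fractional weights. All weights stay nonnegative, and no entry of x(η) changes by more than 1.

Round all weights down. Then, for each operation in turn, delete C of the remaining trees that contain it, counted with multiplicity. If there are fewer, delete all of them. Let η′ be the result. The total weight removed is at most N(C+2).

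For every operation o, either f(η′)(o) = 0 or f(η′)(o) ≤ f(η)(o) − C ≤ f°(o). So f° − f(η′) is a nonnegative integral solution of (S) for the jobs and machines that η′ does not use. By Lemma 3.2 it completes η′ to an ε-schedule y. Every tree uses one machine, so the weight added equals the weight removed. The bound follows. ∎

The deletions in this proof do not depend on f°. This gives the following algorithm.

**Algorithm 1** Locating algorithm for narrow frames

1. Compute a solution f of the linear system (S). If there is none, output 0.
2. Decompose f into at most N trees and round their weights down.
3. Set C = N·3^{d+τ+|G|}.
4. For each operation, delete C of the remaining trees that contain it, or all of them if there are fewer.
5. Output the configurations of the remaining trees with their multiplicities.

**Theorem 3.7.** *On narrow frames the following hold.*

(a) *gap(Q_LP) ≤ 2^{O(D)}.*

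(b) *Algorithm 1 runs in polynomial time. On a feasible instance it fixes all but 2^{O(D)} machines in a way that extends to an ε-schedule.*

(c) *gap(Q_MILP) ≤ poly(1/ε).*

*Proof.* By Hadamard's inequality, the subdeterminants of (S) are at most 3^{d+τ+|G|} = 2^{O(D)} in absolute value. A feasible instance has an integral solution by Lemma 3.1. So Theorem 3.5 gives the hypothesis of Lemma 3.6 with the value C of Algorithm 1. This proves (a).

For (b), the decomposition in Lemma 3.2 is constructive, and Step 4 only subtracts binary numbers. So the running time is polynomial. The decomposition has at most N fractional weights, and hence the proof of Lemma 3.6 applies from the rounding step on. It shows that the output extends to an ε-schedule and leaves at most N(C+2) machines open.

For (c), every size in G is at least ε^γ ≥ θ, so all raise and merge operations are high. In a solution of Q_MILP for an instance, they and the enter operations have integral values. For every a ∈ G, the sum of f(load_ℓ) over all ℓ with c̄_ℓ = a is therefore an integer. Round these values up or down so that each sum is preserved, and adjust the idle operations. This gives an integral solution of (S) within distance 1. Lemma 3.6 with C = 1 yields gap(Q_MILP) ≤ 3N + 1 = poly(1/ε). ∎

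By Theorem 2.5, the exponent in (a) and the number of integer variables in (c) are optimal up to constant factors. By Theorem 2.7, so is the exponent in (b), unless P = NP.
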